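# A direct convergence proof for the SQP method in quasilinear parabolic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sequential quadratic programming (SQP) method for a quasilinear parabolic control problem with purely time-dependent, box-constrained controls. The subproblems are restricted to a small $L^2$-ball. Hoppe and Neitzel (Optim Eng 22:2039–2085, 2021) stated local superlinear convergence under a second order sufficient condition with strongly active sets. We give a short proof under the same assumptions, without generalized equations, perturbed auxiliary problems or bootstrapping. Their statement needs one correction. For every sufficiently close initial guess we obtain quadratic convergence in their norms, except that the time derivative of the adjoint state has time integrability $s/2$ instead of $s$. A counterexample shows that this exponent cannot be raised. Superlinear convergence in the original norm holds if the initial adjoint state has additional spatial regularity. This includes every initial guess generated by an admissible control sufficiently close to the optimal one in $L^2$.

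**Keywords** Optimal control · Quasilinear parabolic equation · SQP method · Local convergence · Maximal parabolic regularity

**Mathematics Subject Classification** 35K59 · 49K20 · 49M15 · 90C55

## 1 Overview

The SQP method replaces a nonlinear control problem by a sequence of linear quadratic ones. In function space it is usually analysed as Newton's method for a generalized equation, using the strong regularity of Robinson (1980); see Alt (1990). For parabolic problems with control constraints this was done by Goldberg and Tröltzsch (1998), Tröltzsch (1999) and Wachsmuth (2007), with subproblems localized in $L^\infty$. Hoppe and Neitzel (2021), cited below as HN, treated quasilinear equations in the framework of Bonifacius and Neitzel (2018). Their main result, Theorem 6.15, localizes the subproblems in $L^2$.

The closest later works are those of Casas and Mateos (2025a, b). They prove quadratic convergence under no-gap second order conditions and strict complementarity, without invoking an abstract Newton theorem. The first paper treats a method that iterates on the control alone. It passes through a modified iteration, Lipschitz stability of perturbed problems, a bootstrap, and a return to the original subproblem. The second treats the Lagrange–Newton method for a bilinear semilinear problem. Newton's method for unconstrained control of ordinary differential equations was recently analysed by Feng and Zhang (2026).

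We give a shorter proof of the main result of HN, under their assumptions, which are recalled in Sects. 2 and 3.3. **That result is false as printed, in one component of the norm.** It asserts that the adjoint states converge in
$$W^{1,s}(I,W_D^{-1,p'})\cap L^s(I,W_D^{1,p'}).$$
In Sect. 8 we give an example with initial guesses, arbitrarily close to the solution, for which no later adjoint iterate belongs to this space. Theorem 6.1 shows what holds instead:

- For all sufficiently close initial guesses the convergence is quadratic once $W^{1,s}$ is replaced by $W^{1,s/2}$ in the adjoint component. All other norms are those of HN, and the exponent $s/2$ is optimal.
- If the initial adjoint state also satisfies a qualitative regularity condition, the convergence is superlinear in the full norm of HN. The initial guesses that HN propose, generated by an $L^2$-close admissible control, satisfy this condition.

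The proof is shorter for three reasons.

First, we estimate the solution of the actual subproblem. Resetting a control to the optimal one on the strongly active set lowers the objective, and this gives existence and uniqueness. A single pointwise inequality then bounds the error in both $L^2$ and $L^\infty$. No second iteration, perturbed problem or compactness argument is needed.

Second, no $L^2$-theory of the linearized equation and no chain of integrability exponents is needed. Symmetry turns an $L^\infty$-estimate of the reduced Hessian into an $L^2$-estimate, and Hölder's inequality replaces the bootstrap.

Third, the Kirchhoff transform reduces all nonlinear estimates to products in one Banach algebra. Additional regularity of the adjoint state is used only to upgrade its time derivative at the end.

Several ingredients are known. Fixing the control on the strongly active set goes back to the SQP papers above. The corresponding splitting of a direction is standard for second order conditions (Tröltzsch 2010, Chapter 5). HN and Casas and Mateos (2025a) use that the $L^2$- and $L^s$-topologies agree on the admissible set. Estimating only the distance to the reference solution is the idea behind semistability in Bonnans (1994). The Schur test and the Kirchhoff transform are classical; for the latter in optimal control see Clason et al. (2018). Lemma 4.3 is a variant of Theorem 7.2 of HN with a different proof. No lemma of HN is used.

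Sections 2 and 3 describe the problem and the method. Section 4 contains the estimates for the differential equations, and Sect. 5 the optimization argument. The main theorem is in Sect. 6. The proof of Lemma 4.3 is given in Sect. 7. The counterexample in Sect. 8 is not part of the convergence proof.

**Notation** The spaces $L^p$, $W^{1,p}$ and $H^{\theta,p}$ are taken over $\Omega$. The subscript $D$ indicates homogeneous Dirichlet conditions, and $W_D^{-1,p}$, $H_D^{-\theta,p}$ are the duals of $W_D^{1,p'}$, $H_D^{\theta,p'}$. We write $\langle\cdot,\cdot\rangle$ for duality pairings, $(\cdot,\cdot)$ for $L^2$-products, and $\|\cdot\|_r$ for the $L^r$-norm of a control. Adjoint states are denoted by $\varphi$. The letter $C$ stands for constants independent of the iterates.

## 2 Model problem and assumptions

### 2.1 The model problem

Let $I=(0,T)$ and $Q=I\times\Omega$. We consider
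$$
\begin{cases}
\min\ J(y,u):=\tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\gamma2\|u\|_2^2\quad\text{over }u\in U_{ad},\\[2pt]
\partial_ty-\operatorname{div}(\xi(y)\mu\nabla y)=Bu,\qquad y(0)=y_{\rm in}.
\end{cases}\tag{OCP}
$$
If $y_d\notin L^2(Q)$, the constant $\frac12\|y_d\|^2$ is dropped from $J$.

### 2.2 Assumptions

The following are Assumptions 2.1–2.4 of HN.

**Assumption 2.1** The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded. The Neumann part $\Gamma_N\subset\partial\Omega$ is relatively open, and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. The set $\Omega\cup\Gamma_N$ is regular in the sense of Gröger (1989), with volume preserving charts.

**Assumption 2.2** The function $\xi:\mathbb R\to\mathbb R$ lies between two positive constants and has a locally Lipschitz second derivative. The matrix function $\mu$ is measurable, symmetric, bounded and uniformly positive definite. We put $A:=-\operatorname{div}(\mu\nabla\cdot)$, in weak form.

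**Assumption 2.3** For a fixed $p\in(d,4)$, the operator $A+1:W_D^{1,p}\to W_D^{-1,p}$ is an isomorphism.

**Assumption 2.4** The numbers $\zeta\in(0,1)$ and $s>2$ satisfy
$$\zeta>\max\Big\{1-\frac1p,\frac dp\Big\},\qquad s>\max\Big\{\frac2{\zeta-d/p},\frac2{1-\zeta}\Big\}.$$
Further, $\gamma>0$, $y_d\in L^\infty(I,L^{p/2})$, and $y_{\rm in}\in(H_D^{-\zeta,p},\mathscr D)_{1-1/s,s}$, where $\mathscr D$ is the domain of $A+1$ in $H_D^{-\zeta,p}$. Controls are functions on $\Lambda=\{1,\dots,m\}\times I$, and
$$U_{ad}=\{u\in L^s(\Lambda):u_a\le u\le u_b\},\qquad Bu=\sum_{i=1}^mu_i(t)b_i,$$
with $u_a,u_b\in L^\infty(\Lambda)$ and $b_i\in H_D^{-\zeta,p}$.

## 3 Optimality conditions and SQP method

We use the spaces
$$Y_r=W^{1,r}(I,W_D^{-1,p})\cap L^r(I,W_D^{1,p}),\qquad Y=Y_s,\qquad Y_r^0=\{z\in Y_r:z(0)=0\},$$
$$\Pi=L^s(I,W_D^{1,p'}),\qquad P_r=W^{1,r}(I,W_D^{-1,p'})\cap\Pi .$$
Note that $\Pi$ is the dual of $Z:=L^{s'}(I,W_D^{-1,p})$. The space of HN and its corrected version are
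$$X_\infty=Y\times L^\infty(\Lambda)\times P_s,\qquad \widetilde X_\infty=Y\times L^\infty(\Lambda)\times P_{s/2}.$$

### 3.1 First order necessary optimality conditions

With the Kirchhoff transform $\Xi(\tau)=\int_0^\tau\xi$, the state equation becomes $\partial_ty+A\Xi(y)=Bu$. Its linearization at $y$ is
$$L(y)z:=\partial_tz+A(\xi(y)z),$$
and its second derivative is $(z,\eta)\mapsto A(\xi'(y)z\eta)$. For a function $c$ we write $cA\varphi$ for the functional $\eta\mapsto\langle\varphi,A(c\eta)\rangle$.

We take the following well-posedness results from Bonifacius and Neitzel (2018, Propositions 3.5, 4.4, 4.7 and Lemmas 4.5–4.8).

**Theorem 3.1** *Let Assumptions 2.1–2.4 hold.*

1. *Each $u\in L^s(\Lambda)$ has a unique state $y\in Y$, which depends continuously on $u$.*
2. *For such a state and $1<r\le s$, the map $L(y):Y_r^0\to L^r(I,W_D^{-1,p})$ is an isomorphism.*
3. *The adjoint equation $-\partial_t\varphi+\xi(y)A\varphi=y-y_d$, $\varphi(T)=0$, has a unique solution $\varphi\in P_s$. At an $L^2$-local minimizer $u$ we have $(\gamma u+B^*\varphi,\tilde u-u)\ge0$ for all $\tilde u\in U_{ad}$.*

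### 3.2 The SQP method

Fix an $L^2$-local minimizer $\bar u$, with state $\bar y$ and adjoint state $\bar\varphi$. Given $(y_k,\varphi_k)$ and $\rho>0$, the pair $(y_{k+1},u_{k+1})$ is the solution of
$$
\begin{cases}
\min\ J(y,u)-\tfrac12\big\langle\varphi_k,A\big(\xi'(y_k)(y-y_k)^2\big)\big\rangle
\quad\text{over }u\in U_{ad},\ \|u-\bar u\|_2\le\rho,\\[2pt]
\partial_ty+A\big(\Xi(y_k)+\xi(y_k)(y-y_k)\big)=Bu,\qquad y(0)=y_{\rm in}.
\end{cases}\tag{QP$_k$}
$$
By the product rule this is problem $\mathbf{QP}(\rho,y_k,p_k)$ of HN. The next adjoint iterate $\varphi_{k+1}$ solves, with $y=y_{k+1}$,
$$-\partial_t\varphi+\xi(y_k)A\varphi=y-y_d-\xi'(y_k)(y-y_k)A\varphi_k,\qquad\varphi(T)=0.\tag{1}$$
The control $u_k$ does not enter the step.

Adjoint equations are understood by transposition. Thus $\varphi\in\Pi$ solves $-\partial_t\varphi+\xi(y)A\varphi=g$, $\varphi(T)=0$, if
$$\langle\varphi,L(y)\eta\rangle=\langle g,\eta\rangle\qquad\text{for all }\eta\in Y_{s'}^0.\tag{2}$$
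Integration by parts shows that every solution in $P_s$ is a solution in this sense.

### 3.3 Second order sufficient conditions

Put $\bar g=\gamma\bar u+B^*\bar\varphi$ and $\Lambda_\sigma=\{|\bar g|>\sigma\}\subset\Lambda$. In pointwise form, the first order condition reads
$$\bar g\,v\ge0\quad\text{a.e., whenever }\bar u+v\in U_{ad}.\tag{3}$$

**Assumption 3.2** There are $\sigma\in(0,\infty)$ and $\delta>0$ such that
$$\gamma\|v\|_2^2+\|z\|_{L^2(Q)}^2-\big\langle\bar\varphi,A(\xi'(\bar y)z^2)\big\rangle\ge\delta\|v\|_2^2$$
whenever $v\in L^\infty(\Lambda)$ vanishes on $\Lambda_\sigma$ and $z\in Y^0_s$ solves $L(\bar y)z=Bv$.

This is Assumption 3.4 of HN, restricted to bounded directions.

## 4 Auxiliary results

Assumptions 2.1–2.4 are in force throughout.

### 4.1 Embeddings and products

We need the following standard facts on the couple $(W_D^{-1,p},W_D^{1,p})$, whose interpolation spaces we denote by $[\,\cdot\,]_\theta$ and $(\,\cdot\,)_{\theta,r}$.

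- $[\,\cdot\,]_\theta=H_D^{2\theta-1,p}$ if $2\theta-1\notin\{1/p,-1/p'\}$ (Griepentrog et al. 2002, Theorem 3.5).
- $Y_r\hookrightarrow C(\bar I,(\,\cdot\,)_{\theta,1})$ if $\theta<1-1/r$, and $Y_r\hookrightarrow L^\ell(I,(\,\cdot\,)_{\theta,1})$ if $1/\ell>\theta-1+1/r>0$ (Amann 2003, formula (1.2)).
- The initial values of functions in $Y_r$ are exactly the elements of $(\,\cdot\,)_{1-1/r,r}$ (Amann 1995, Sect. III.4.10).

Let $1/\ell=1-2/s$, and define
$$M=C(\bar Q)\cap L^s(I,W^{1,p}),\qquad E=L^{s'}(I,W_D^{1,p})\cap L^\ell(I,C(\bar\Omega)).$$

**Lemma 4.1**

1. *We have $Y\hookrightarrow M$ and $Y_{s'}\hookrightarrow E$. There are $\beta_i\in Y_{s'}$ with $\beta_i(0)=b_i$.*
2. *The space $M$ is a Banach algebra, and*
$$\|c\eta\|_E\le C\|c\|_M\|\eta\|_E,\qquad \|cA\varphi\|_{E^*}+\|cA\varphi\|_{L^{s/2}(I,W_D^{-1,p'})}\le C\|c\|_M\|\varphi\|_\Pi .$$
3. *On bounded subsets of $M$, the maps $y\mapsto\xi(y)$ and $y\mapsto\xi'(y)$ are Lipschitz continuous into $M$, and*
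$$\|\Xi(y+w)-\Xi(y)-\xi(y)w\|_M+\|\xi(y+w)-\xi(y)-\xi'(y)w\|_M\le C\|w\|_M^2 .$$

*Proof* 1. Take $\theta=(1+\zeta)/2$, so that $1-\theta>1/s$. Since $\zeta>d/p$, we have $(\,\cdot\,)_{\theta,1}\hookrightarrow H_D^{\zeta,p}\hookrightarrow C(\bar\Omega)$. The two embeddings follow from $\theta<1-1/s$ and $1/\ell>\theta-1/s>0$. Moreover, $b_i\in H_D^{-\zeta,p}=[\,\cdot\,]_{1-\theta}\hookrightarrow(\,\cdot\,)_{1/s,s'}$, which is the trace space of $Y_{s'}$.

2. Use the product rule and Hölder's inequality, with $1/s+1/\ell=1/s'$. For the $L^{s/2}$-bound, use that $W^{1,p}$ is an algebra.

3. The Lipschitz continuity follows from the chain rule, because $\xi'$ and $\xi''$ are locally Lipschitz. The remainder estimates then follow from Taylor's formula in integral form. ∎

### 4.2 The linearized state equation and its adjoint

**Lemma 4.2** *For $y$ in a ball around $\bar y$ in $Y$, the following statements hold.*

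1. *The inverse $S(y)=L(y)^{-1}:L^r(I,W_D^{-1,p})\to Y_r^0$ exists for $r\in\{s,s'\}$.*
2. *For $g\in E^*$, equation (2) has the unique solution $\varphi=S(y)^*g\in\Pi$, and*
$$\|\varphi\|_\Pi+\|B^*\varphi\|_\infty\le C\|g\|_{E^*}.$$

*The operators $S(y)$, $S(y)^*:E^*\to\Pi$ and $B^*S(y)^*:E^*\to L^\infty(\Lambda)$ are uniformly bounded and Lipschitz continuous in $y$ in operator norm.*

*Proof* By Lemma 4.1, $L(y)$ is Lipschitz continuous in $y$ for both exponents. Theorem 3.1 and a Neumann series give the assertions on $S(y)$. Duality and $Y_{s'}\hookrightarrow E$ give those on $S(y)^*$.

To bound $B^*\varphi$, take $h\in C_c^\infty(I,\mathbb R^m)$ and put
$$\eta(t)=\sum_i\int_0^th_i(\tau)\beta_i(t-\tau)\,d\tau .$$
Then $\eta\in Y_{s'}^0$ and $\partial_t\eta=Bh+\sum_ih_i*\partial_t\beta_i$. Young's convolution inequality and Lemma 4.1 yield
$$\|\eta\|_E+\|L(y)\eta-Bh\|_Z\le C\|h\|_1 .$$
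Testing (2) with $\eta$, we find
$$|(B^*\varphi,h)|=\big|\langle g,\eta\rangle-\langle\varphi,L(y)\eta-Bh\rangle\big|\le C\|g\|_{E^*}\|h\|_1,$$
which is the $L^\infty$-bound. The Lipschitz continuity of $B^*S(y)^*$ follows from this bound and the identity
$$S(y_1)^*g-S(y_2)^*g=S(y_1)^*\big[(\xi(y_2)-\xi(y_1))A\,S(y_2)^*g\big].\qquad∎$$

### 4.3 Regularity of the adjoint state

The next lemma is needed only for convergence in $X_\infty$. It is proved in Sect. 7.

**Lemma 4.3** *For $y$ in a possibly smaller ball around $\bar y$ in $Y$ and $g\in L^s(I,L^{p/2})$, the function $\varphi=S(y)^*g$ satisfies*
$$\|\varphi\|_{P_s}+\|A\varphi\|_{L^s(I,L^{p/2})}\le C\|g\|_{L^s(I,L^{p/2})}.$$

## 5 The quadratic subproblems

This section involves no differential equation. We call an operator $K$ symmetric if $(Kv,h)=(v,Kh)$ on its domain, and we put
$$\mathcal U_\rho=\{v:\bar u+v\in U_{ad},\ \|v\|_2\le\rho\}.$$

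**Proposition 5.1** *Given $\kappa,\delta_0>0$, there are $\rho_0,C>0$ with the following property. Let $K:L^s(\Lambda)\to L^\infty(\Lambda)$ be linear and symmetric, with $\|K\|\le\kappa$ and*
$$(\gamma v+Kv,v)\ge\delta_0\|v\|_2^2\quad\text{for all bounded $v$ vanishing on }\Lambda_\sigma.\tag{4}$$
*Let $\|e\|_\infty\le\sigma/4$ and $0<\rho\le\rho_0$. Then*
$$q(v)=(\bar g+e,v)+\tfrac12(\gamma v+Kv,v)$$
*has exactly one minimizer $v$ on $\mathcal U_\rho$, and $\|v\|_\infty\le C\|e\|_\infty$.*

*Proof* We use twice Hölder's inequality
$$\|v\|_s\le\|v\|_\infty^{1-2/s}\|v\|_2^{2/s}.\tag{5}$$
Since $U_{ad}$ is bounded in $L^\infty$, it allows us to choose $\rho_0$ with $\kappa\|v\|_s\le\sigma/2$ on $\mathcal U_{\rho_0}$.

*Step 1: Existence and uniqueness.* Split $v\in\mathcal U_\rho$ as $v=v^0+h$, where $h=\mathbf 1_{\Lambda_\sigma}v$. Then $v^0\in\mathcal U_\rho$ and $|v^0+h/2|\le|v|$. By (3) we have $\bar gh\ge\sigma|h|$. Hence
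$$q(v)-q(v^0)=\big(\bar g+e+K(v^0+\tfrac12h),h\big)+\tfrac\gamma2\|h\|_2^2\ \ge\ \tfrac\sigma4\|h\|_1 .$$
So $q$ has the same minimizers on $\mathcal U_\rho$ as on the subset of functions vanishing on $\Lambda_\sigma$. This subset is nonempty, convex, closed and bounded in $L^s$. On it $q$ is continuous, and strictly convex by (4). Thus there is exactly one minimizer $v$.

*Step 2: The estimate.* For measurable $\omega\subset\Lambda$ and $t\in[0,1]$ we have $v-t\mathbf 1_\omega v\in\mathcal U_\rho$. Differentiating $q$ at $t=0$ gives $\int_\omega(\bar g+e+\gamma v+Kv)v\le0$. Since $\omega$ is arbitrary, (3) implies
$$(\gamma v+Kv)\,v\le-ev\quad\text{a.e. on }\Lambda.\tag{6}$$
Integrating (6) and using (4) gives $\delta_0\|v\|_2\le\|e\|_2$. Dividing (6) by $|v|$ where $v\ne0$ gives $\gamma|v|\le|e|+|Kv|$. By (5) and Young's inequality,
$$\gamma\|v\|_\infty\le\|e\|_\infty+\kappa\|v\|_s\le\|e\|_\infty+\tfrac\gamma2\|v\|_\infty+C\|v\|_2 .$$
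As $v$ is bounded, the middle term can be absorbed, and the claim follows. ∎

Condition (4) is stable under perturbations of $K$, by the following form of the Schur test.

**Lemma 5.2** *If $D$ is a symmetric bounded operator on $L^\infty(\Lambda)$, then $|(Dv,v)|\le\|D\|\,\|v\|_2^2$ for all $v\in L^\infty(\Lambda)$.*

*Proof* By uniform approximation we may take a finite sum $v=\sum_iv_i\mathbf 1_{\omega_i}$ with disjoint $\omega_i$. Put $D_{ij}=(D\mathbf 1_{\omega_j},\mathbf 1_{\omega_i})=D_{ji}$. For suitable signs,
$$\sum_j|D_{ij}|=\Big(D\sum_j\pm\mathbf 1_{\omega_j},\mathbf 1_{\omega_i}\Big)\le\|D\|\,|\omega_i|.$$
Therefore $|(Dv,v)|\le\sum_{i,j}|D_{ij}|\,(v_i^2+v_j^2)/2\le\|D\|\,\|v\|_2^2$. ∎

## 6 Convergence of the SQP method

Write $x_k=(y_k,u_k,\varphi_k)$, $\bar x=(\bar y,\bar u,\bar\varphi)$, and
$$\varepsilon_k=\|y_k-\bar y\|_Y+\|\varphi_k-\bar\varphi\|_\Pi .$$

**Theorem 6.1** *Let Assumptions 2.1–2.4 and 3.2 hold. For every sufficiently small $\rho>0$ there is $r_{SQP}>0$ such that the following statements hold.*

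**(a)** *Let $(y_0,\varphi_0)\in Y\times\Pi$ satisfy $\varepsilon_0\le r_{SQP}$. Then each problem* (QP$_k$) *has exactly one solution, at which the ball constraint is inactive, and (1) has exactly one solution. Moreover,*
$$\|x_{k+1}-\bar x\|_{\widetilde X_\infty}\le C\varepsilon_k^2\le\tfrac12\varepsilon_k .$$
*In particular, $x_k\to\bar x$ q-quadratically in $\widetilde X_\infty$.*

**(b)** *If in addition $A\varphi_0\in L^s(I,L^{p/2})$, with any norm, then $x_k\to\bar x$ q-superlinearly in $X_\infty$.*

**(c)** *The hypotheses of (a) and (b) hold if $y_0$ and $\varphi_0$ are the state and adjoint state of a control $u_0\in U_{ad}$ with $\|u_0-\bar u\|_2$ sufficiently small.*

*Proof* **(a)** Consider one step with $\varepsilon_k$ small. Put $w=\bar y-y_k$ and $S_k=S(y_k)$.

*Step 1: The error equations.* For a control $u=\bar u+v$, let $y=\bar y+z$ be its state in (QP$_k$), and let $\varphi=\bar\varphi+\psi$ solve (1). Subtracting the equations for $\bar y$ and $\bar\varphi$ gives
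$$z=S_k(Bv+AR),\qquad\psi=S_k^*(H_kz+G),\tag{7}$$
where
$$\begin{aligned}
H_kz&=z-\xi'(y_k)z\,A\varphi_k,\\
R&=\Xi(\bar y)-\Xi(y_k)-\xi(y_k)w,\\
G&=\big[\xi(\bar y)-\xi(y_k)-\xi'(y_k)w\big]A\bar\varphi-\xi'(y_k)w\,A(\varphi_k-\bar\varphi).
\end{aligned}$$
By Lemma 4.1,
$$\|AR\|_{L^s(I,W_D^{-1,p})}+\|G\|_{E^*}+\|G\|_{L^{s/2}(I,W_D^{-1,p'})}\le C\varepsilon_k^2 .\tag{8}$$
The same lemma shows that $H_k:Y\to E^*$ is bounded and locally Lipschitz continuous in $(y_k,\varphi_k)\in Y\times\Pi$. The form $\langle H_kz,\eta\rangle$ is symmetric in $z,\eta\in Y$.

*Step 2: The reduced subproblem.* Testing (1) with $S_kBh$ shows that the derivative of the reduced objective of (QP$_k$) at $u$ in direction $h$ is $(\gamma u+B^*\varphi,h)$. By (7),
$$\gamma u+B^*\varphi=\bar g+e_k+\gamma v+K_kv,$$
with
$$K_k=B^*S_k^*H_kS_kB,\qquad e_k=B^*S_k^*(H_kS_kAR+G).$$
So, up to a constant, the reduced objective is the functional $q$ of Proposition 5.1 with $K=K_k$ and $e=e_k$.

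The operator $K_k$ is symmetric. Let $\bar K$ be the same operator formed at $(\bar y,\bar\varphi)$. Lemma 4.2 and (8) give
$$\|e_k\|_\infty\le C\varepsilon_k^2,\qquad\|K_k-\bar K\|_{\mathcal L(L^s,L^\infty)}\le C\varepsilon_k .$$
Assumption 3.2 says that $\bar K$ satisfies (4) with constant $\delta$. By Lemma 5.2, $K_k$ satisfies it with $\delta/2$ when $\varepsilon_k$ is small.

*Step 3: The new iterate.* Apply Proposition 5.1 with $\kappa=\|\bar K\|+1$ and $\delta_0=\delta/2$. For $\rho\le\rho_0$, problem (QP$_k$) has exactly one solution, and $\|v\|_\infty\le C\varepsilon_k^2$. Now (7) and (8) give
$$\|z\|_Y+\|\psi\|_\Pi\le C\varepsilon_k^2 .$$
In the sense of distributions, $\partial_t\psi=\xi(y_k)A\psi-H_kz-G$. By Lemma 4.1 and (8), the right-hand side has norm at most $C\varepsilon_k^2$ in $L^{s/2}(I,W_D^{-1,p'})$. This proves $\|x_{k+1}-\bar x\|_{\widetilde X_\infty}\le C\varepsilon_k^2$.

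Choose $r_{SQP}$ so small that the above smallness requirements hold, that $Cr_{SQP}\le\frac12$, and that $\|v\|_2<\rho$. Then $\varepsilon_{k+1}\le\frac12\varepsilon_k$, and (a) follows by induction.

**(b)** Lemma 4.3, applied to $\bar\varphi=S(\bar y)^*(\bar y-y_d)$, gives $A\bar\varphi\in L^s(I,L^{p/2})$. Put
$$\nu_k=\|A(\varphi_k-\bar\varphi)\|_{L^s(I,L^{p/2})},$$
so that $\nu_0<\infty$. Suppose $\nu_k<\infty$. Estimating the coefficients in $H_kz$ and $G$ in $C(\bar Q)$, we get
$$\|H_kz+G\|_{L^s(I,L^{p/2})}\le C\varepsilon_k^2(1+\nu_k)+C\varepsilon_k\nu_k .$$
Lemma 4.3, (7) and part (a) now give
$$\|x_{k+1}-\bar x\|_{X_\infty}+\nu_{k+1}\le C(\varepsilon_k+\nu_k)\,\varepsilon_k .$$
The constant does not depend on $\nu_0$. After decreasing $r_{SQP}$, the sum $\varepsilon_k+\nu_k$ is therefore at least halved in each step and tends to zero. Since $\varepsilon_k\le\|x_k-\bar x\|_{X_\infty}$, the last estimate is q-superlinear convergence.

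**(c)** By (5), $u_0$ is close to $\bar u$ in $L^s$. Hence $y_0$ is close to $\bar y$ in $Y$ by Theorem 3.1. The adjoint state $\varphi_0=S(y_0)^*(y_0-y_d)$ is close to $\bar\varphi$ in $\Pi$ by Lemma 4.2, and $A\varphi_0\in L^s(I,L^{p/2})$ by Lemma 4.3. ∎

## 7 Regularity of the adjoint state

Recall that an operator with domain $D$ in a Banach space $X$ has maximal regularity if its Cauchy problem with zero initial value is uniquely solvable in $W^{1,r}(I,X)\cap L^r(I,D)$ for all right-hand sides in $L^r(I,X)$. This property does not depend on $r\in(1,\infty)$ (Dore 1993). We use two known results.

- Suppose a nonnegative self-adjoint operator in $L^2$ of a measure space generates a semigroup that is contractive on every $L^r$, $1\le r\le\infty$. Then its $L^r$-realization has maximal regularity for $1<r<\infty$ (Lamberton 1987).
- Suppose $t\mapsto A(t)\in\mathcal L(D,X)$ is continuous on $\bar I$, with $D$ densely embedded in $X$, and each $A(t)$ has maximal regularity. Then so does the nonautonomous problem (Prüss and Schnaubelt 2001; Amann 2004, Theorem 7.1).

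*Proof of Lemma 4.3* Since $p>d$, Sobolev's embedding gives $L^{p/2}\hookrightarrow W_D^{-1,p}$. By Assumption 2.3, the space $D=(A+1)^{-1}L^{p/2}$ embeds into $W_D^{1,p}$. As $p>p'$,
$$P_+:=W^{1,s}(I,L^{p/2})\cap L^s(I,D)\hookrightarrow P_s .$$

Fix $t$ and put $a=\xi(\bar y(t))$. In $L^2(\Omega,dx/a)$, the operator $aA$ is associated with the symmetric Dirichlet form $\int_\Omega\mu\nabla\varphi\cdot\nabla\eta\,dx$ on $W_D^{1,2}$. Its semigroup is therefore contractive on every $L^r(\Omega,dx/a)$. By the first result, its realization in $L^{p/2}$ has maximal regularity.

This realization has domain $D$. Indeed, the $L^2$-domain $(A+1)^{-1}L^2$ is a core for it and is dense in $D$, and the graph norm of $aA$ in $L^{p/2}$ is equivalent to the norm of $D$.

Since $\bar y\in C(\bar Q)$, the map $t\mapsto\xi(\bar y(t))A\in\mathcal L(D,L^{p/2})$ is continuous. By the second result and time reversal,
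$$-\partial_t+\xi(\bar y)A:\ \{\varphi\in P_+:\varphi(T)=0\}\to L^s(I,L^{p/2})$$
is an isomorphism. A Neumann series extends this, with a uniform bound on the inverse, to all $y$ near $\bar y$ in $C(\bar Q)$. The solution lies in $P_s$, so it satisfies (2) and equals $S(y)^*g$. ∎

## 8 A counterexample

Lemmas 3.1 and 3.3 of HN take the residual of the adjoint equation in $L^s(I,W_D^{-1,p'})$. This residual contains $\xi'(y)\mu\nabla y\cdot\nabla\varphi$, a product of two factors that are only $L^s$ in time. We show that the resulting loss is real and persists in every iterate.

Let $\Omega=(0,\pi)^2$, $\Gamma_D=\emptyset$ and $\mu=\mathrm{Id}$. Let $\xi$ satisfy Assumption 2.2, with $\xi(\tau)=1+\tau$ for $|\tau|\le\frac12$. Take $y_{\rm in}=y_d=0$, $m=1$, $b_1=0$ and $u_b=-u_a=1$. Assumption 2.3 holds for every $p\in(2,4)$ by even reflection, and we fix any admissible $\zeta$ and $s$. Then $\bar x=0$, and Assumption 3.2 holds with $\delta=\gamma$.

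**Proposition 8.1** *In this example, every sufficiently small open ball $\mathcal B$ around the origin of $Y\times P_s$ contains a residual set of initial guesses for which $\varphi_k\notin P_r$ for all $k\ge1$ and all $r>s/2$. For these guesses no iterate $x_k$ with $k\ge1$ belongs to $X_\infty$.*

*Proof* By Theorem 6.1(a) we may assume that all iterates starting in $\mathcal B$ satisfy $|y_j|\le\frac1{10}$ and $\|\varphi_j\|_\Pi\le1$. The iteration is
$$\partial_ty_{j+1}+A\big[(1+y_j)y_{j+1}-\tfrac12y_j^2\big]=0,\tag{9}$$
$$-\partial_t\varphi_{j+1}+(1+y_j)A\varphi_{j+1}+(y_{j+1}-y_j)A\varphi_j=y_{j+1},\tag{10}$$
with $y_{j+1}(0)=0$ and $\varphi_{j+1}(T)=0$. Testing (10) with spatially constant functions shows that $\varphi_{k+1}\in P_r$ implies
$$\Theta_k:=\int_\Omega\big[\nabla y_k\cdot\nabla\varphi_{k+1}+\nabla(y_{k+1}-y_k)\cdot\nabla\varphi_k\big]\,dx\in L^r(I).$$
By Lemmas 4.1 and 4.2, $\Theta_k\in L^{s/2}(I)$ depends continuously on the initial guess. By Fatou's lemma, the sets $\{\|\Theta_k\|_{L^r}\le N\}$ are closed in $\mathcal B$. In view of Baire's theorem it suffices to show that they have empty interior for $r\in(s/2,s]$. Suppose that one of them contains a nonempty open set $\mathcal O$.

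*Step 1: Oscillating perturbations.* Call a function smooth if its even $2\pi$-periodic extension in space is $C^\infty$ on $\bar I\times\mathbb R^2$. Smooth initial guesses are dense in $\mathcal B$. Their iterates are smooth, by linear parabolic regularity on the torus. For a smooth guess in $\mathcal O$ define
$$a_0=1,\qquad a_{j+1}=\frac{y_j-y_{j+1}}{1+y_j}\,a_j,\qquad c_j=\tfrac12a_j(a_j-2a_{j+1}).$$
Then $|a_{j+1}|\le\frac14|a_j|$, so $c_j\ge\frac14a_j^2$.

For $f\in C_c^\infty(I)$ put $\chi_n=n^{-1}f(t)\cos(nx_1)$. We have
$$\limsup_{n\to\infty}\big(\|\chi_n\|_Y+\|\chi_n\|_{P_s}\big)\le C\|f\|_{L^s}.$$
So if $\|f\|_{L^s}$ is small and $n$ is large, $(y_0+\chi_n,\varphi_0+\chi_n)$ is a smooth guess in $\mathcal O$. We claim that its iterates satisfy, as $n\to\infty$,
$$y_j^n-(y_j+a_j\chi_n)\to0\ \text{ in }Y,\qquad\varphi_j^n-(\phi_j+a_j\chi_n)\to0\ \text{ in }\Pi.\tag{11}$$
Here $\phi_0=\varphi_0$, and the smooth functions $\phi_j$ obey recursion (10) with $c_jf^2$ added to the right-hand side.

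To prove this, insert the bracketed functions of (11) into (9) and (10). In (9), the terms linear in $\chi_n$ under $A$ cancel, because
$$(1+y_j)a_{j+1}+(y_{j+1}-y_j)a_j=0 .$$
Both $\partial_t\chi_n$ and $\nabla(\chi_n^2)$ are $O(1/n)$. Hence the residual tends to zero in $L^s(I,W_D^{-1,p})$.

For (10), note that for smooth $a$,
$$A(a\chi_n)=naf\cos(nx_1)+2f\,\partial_{x_1}a\,\sin(nx_1)+O(1/n).$$
The terms of order $n$ cancel by the same identity. The quadratic terms contribute $-2c_jf^2\cos^2(nx_1)$, and the mean value $-c_jf^2$ is compensated by the definition of $\phi_{j+1}$. What remains are fixed smooth multiples of $\sin(nx_1)$ and $\cos(2nx_1)$, and terms of size $O(1/n)$. These tend to zero in $L^s(I,W_D^{-1,p'})\hookrightarrow E^*$.

The inserted functions are bounded in $Y\times\Pi$ and have the correct initial and final values. Lemmas 4.1 and 4.2 therefore give (11) by induction on $j$.

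*Step 2: The set $\mathcal O$ contains a smooth guess with $a_k\not\equiv0$.* We argue by induction, starting from $a_0=1$. Suppose that for some smooth guess in $\mathcal O$ the function $a_j$ has no zero on a closed cube $\mathcal R\subset Q$. If $y_j-y_{j+1}\not\equiv0$ on $\mathcal R$, then $a_{j+1}\not\equiv0$.

Otherwise $a_{j+1}=0$ on $\mathcal R$, and (11) gives
$$\nabla(y_j^n-y_{j+1}^n)-a_j\nabla\chi_n\to0\quad\text{in }L^1(\mathcal R).$$
Choose $f$ small but not identically zero on the time interval of $\mathcal R$. Then $y_j^n-y_{j+1}^n\not\equiv0$ on $\mathcal R$ for large $n$. Since $y_i^n\to y_i$ uniformly for each $i$, the function $a_j$ of the perturbed guess still has no zero on $\mathcal R$. So the perturbed guess has $a_{j+1}\not\equiv0$.

*Step 3: The contradiction.* Fix a guess as in Step 2. By (11) and the Riemann–Lebesgue lemma, the functions $\Theta_k$ of the perturbed guesses converge in $L^{s/2}(I)$ to
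$$\int_\Omega\big[\nabla y_k\cdot\nabla\phi_{k+1}+\nabla(y_{k+1}-y_k)\cdot\nabla\phi_k\big]\,dx-f^2\int_\Omega c_k\,dx .$$
This limit has $L^r$-norm at most $N$. Each $\phi_j$ is the weak limit of $\varphi_j^n$, so $\|\phi_j\|_\Pi\le1$. As the $y_j$ are smooth, the first integral is bounded in $L^s(I)$ independently of $f$. Consequently $f^2\int_\Omega c_k\,dx$ is bounded in $L^r(I)$, uniformly over all $f\in C_c^\infty(I)$ with small $L^s$-norm.

But $\int_\Omega c_k\,dx\ge\frac14\int_\Omega a_k^2\,dx$ is bounded below by a positive constant on some interval. On that interval the $L^{2r}$-norm of $f$ would be controlled by its $L^s$-norm. This is impossible because $2r>s$. ∎

## References

Alt W (1990) The Lagrange–Newton method for infinite-dimensional optimization problems. Numer Funct Anal Optim 11:201–224

Amann H (1995) Linear and quasilinear parabolic problems, vol I. Birkhäuser, Basel

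Amann H (2003) Nonautonomous parabolic equations involving measures. Zap Nauchn Sem POMI 306:16–52

Amann H (2004) Maximal regularity for nonautonomous evolution equations. Adv Nonlinear Stud 4:417–430

Bonifacius L, Neitzel I (2018) Second order optimality conditions for optimal control of quasilinear parabolic equations. Math Control Relat Fields 8:1–34

Bonnans JF (1994) Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl Math Optim 29:161–186

Casas E, Mateos M (2025a) Quadratic convergence of an SQP method for some optimization problems with applications to control theory. arXiv:2505.22750

Casas E, Mateos M (2025b) Boundary bilinear control of semilinear parabolic PDEs: quadratic convergence of the SQP method. arXiv:2505.24237

Clason C, Nhu VH, Rösch A (2018) Optimal control of a non-smooth quasilinear elliptic equation. arXiv:1810.08007

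Dore G (1993) $L^p$ regularity for abstract differential equations. In: Functional analysis and related topics, 1991. Lecture Notes in Mathematics, vol 1540. Springer, Berlin, pp 25–38

Feng Y, Zhang H (2026) Convergence analysis of Newton methods for nonlinear optimal control problems. arXiv:2609.30117

Goldberg H, Tröltzsch F (1998) On a Lagrange–Newton method for a nonlinear parabolic boundary control problem. Optim Methods Softw 8:225–247

Griepentrog JA, Gröger K, Kaiser HC, Rehberg J (2002) Interpolation for function spaces related to mixed boundary value problems. Math Nachr 241:110–120

Gröger K (1989) A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations. Math Ann 283:679–687

Hoppe F, Neitzel I (2021) Convergence of the SQP method for quasilinear parabolic optimal control problems. Optim Eng 22:2039–2085

Lamberton D (1987) Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$. J Funct Anal 72:252–262

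Prüss J, Schnaubelt R (2001) Solvability and maximal regularity of parabolic evolution equations with coefficients continuous in time. J Math Anal Appl 256:405–430

Robinson SM (1980) Strongly regular generalized equations. Math Oper Res 5:43–62

Tröltzsch F (1999) On the Lagrange–Newton–SQP method for the optimal control of semilinear parabolic equations. SIAM J Control Optim 38:294–312

Tröltzsch F (2010) Optimal control of partial differential equations. Graduate Studies in Mathematics, vol 112. American Mathematical Society, Providence

Wachsmuth D (2007) Analysis of the SQP-method for optimal control problems governed by the nonstationary Navier–Stokes equations based on $L^p$-theory. SIAM J Control Optim 46:1133–1153
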